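# POSSIBLE CAUSAL EFFECTS ARE UNCONSTRAINED, AND ENUMERATING THEM IS OPTIMAL IN EVERY MPDAG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a causal graph is known only up to a maximally oriented partially directed acyclic graph (MPDAG), a total effect has N possible identification formulas, and N can be exponentially large. Graphical criteria tell whether background knowledge shrinks the set of possible effects for *some* distribution. This paper asks what can be decided for a *given* distribution without evaluating all N formulas. First, we show that the formulas are variation independent: for every MPDAG and every set of treatments, a faithful distribution gives them any prescribed values within the no-assumption range, except that the formula with no causal path must equal zero. Second, we show that bounding the effect, or deciding whether knowledge that removes a formula shrinks the set of values, takes Ω(N) evaluations on every MPDAG. Under the non-uniform strong exponential time hypothesis, no other computation improves the exponent. Finally, under the corresponding exponential time hypothesis, we prove an $N^{\Omega(1)}$ lower bound on every MPDAG for bounding the effect of one treatment in a linear Gaussian model.

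## 1 INTRODUCTION

Observational data usually determine a causal graph only up to Markov equivalence, and background knowledge reduces the class to one represented by an MPDAG. If an effect is still unidentified, the IDA family of methods lists its possible values and reports bounds (Maathuis et al., 2009). The list can be exponentially long, and much work has gone into shortening or avoiding it.

Anonymous (2026) says that background knowledge *improves identifiability* if it shrinks the set of possible effects under a fixed distribution. For knowledge about edges at a single treatment, that paper decides in polynomial time whether there exists a distribution under which this happens.

An analyst, however, has one particular distribution. In the ASIA network, the effect of Smoking on Dyspnoea has the possible values 0.310, 0.283 and 0.043, and the statement *Smoking causes Bronchitis* removes the last (Anonymous, 2026, Table 1). With three values, this is seen by inspection. With millions, three questions arise. Do some of the possible effects constrain the others? Can we tell whether knowledge helps without computing them all? Does linearity make this easier? We answer these questions on every MPDAG.

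1. **Possible values.** The N possible effects of any set of treatments can be prescribed independently (Theorem 3.4). For one treatment, this determines exactly which vectors of effects occur (Corollary 3.5).
2. **Optimality of enumeration.** Either the knowledge is useless for every distribution, or deciding whether it helps costs essentially N. Bounding the effect has the same cost (Theorems 4.1 and 4.2).
3. **Linear Gaussian models.** For one treatment and a given covariance matrix, the cost of bounding the effect is $N^{\Theta(1)}$ (Theorem 4.3).

Theorems 4.2 and 4.3 assume the complexity hypotheses stated in Section 4 and hold up to factors polynomial in the number of nodes. The other results are unconditional. Section 3 treats the first question and Section 4 the other two. Proofs are in the Appendix.

## 2 SETUP

### 2.1 Notations

Let $\mathcal G^*$ be an MPDAG on $n$ nodes and $[\mathcal G^*]$ the set of DAGs it represents. We write $pa$ and $sib$ for parents and undirected neighbours. A path $\langle V_1,\dots,V_\ell\rangle$ is *b-possibly causal* if there is no edge $V_i\leftarrow V_j$ with $i<j$. It is *chordless* if only consecutive nodes are adjacent. A path from a set $\mathbf X$ is *proper* if only its first node lies in $\mathbf X$. Background knowledge $\mathcal B$ is a set of directed edges. It is *valid* if some DAG in $[\mathcal G^*]$ contains it. Logarithms have base 2.

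We use four known facts.

- **(F1)** Validity of $\mathcal B$, the MPDAG $\mathcal G'$ of the DAGs containing $\mathcal B$, and one such DAG are computable in polynomial time. An edge of $\mathcal G'$ is directed exactly when all these DAGs agree on it (Meek, 1995a).
- **(F2)** For disjoint $\mathbf S_1,\mathbf S_2\subseteq sib(X,\mathcal G^*)$, the knowledge $\{\mathbf S_1\to X,\ X\to\mathbf S_2\}$ is valid if and only if $\mathbf S_1$ is a clique and no edge is directed from $\mathbf S_2$ to $\mathbf S_1$ (Anonymous, 2026, Theorem 3.2, extending Fang & He, 2020).
- **(F3)** All DAGs of an MPDAG give the same formula for $f(y\mid do(\mathbf x))$ if and only if every proper b-possibly causal path from $\mathbf X$ to $Y$ starts with a directed edge (Perković, 2020).
- **(F4)** The siblings of a node lie in one chain component of the underlying CPDAG, so their skeleton is chordal (Andersson et al., 1997). It therefore has at most $n$ maximal cliques, computable in polynomial time. If there are no siblings, we count $\emptyset$ as the maximal clique.

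### 2.2 Interventional distribution and total causal effect

Fix a set of treatments $\mathbf X$ and a real-valued outcome $Y\notin\mathbf X$. Densities $f$ are strictly positive and Markov with respect to the DAGs in $[\mathcal G^*]$. Treatments are binary except in Gaussian models. For $\mathcal D\in[\mathcal G^*]$, the interventional density is

$$f_{\mathcal D}(\mathbf v\mid do(\mathbf x))=f(\mathbf v)\Big/\prod_{X\in\mathbf X}f\big(x\mid pa(X,\mathcal D)\big).\tag{1}$$

The total effect and the set of possible effects are

$$\tau_{\mathcal D}(f)=\mathbb E_{\mathcal D}[Y\mid do(\mathbf X=\mathbf 1)]-\mathbb E_{\mathcal D}[Y\mid do(\mathbf X=\mathbf 0)],\qquad \mathcal E_f(\mathcal G^*)=\{\tau_{\mathcal D}(f):\mathcal D\in[\mathcal G^*]\}.$$

Two DAGs belong to the same *effect class* if they give the same $f(y\mid do(\mathbf x))$ for every $f$. Let $N$ be the number of classes. A class *survives* valid knowledge $\mathcal B$ if it meets $[\mathcal G']$, and is *eliminated* otherwise. The knowledge improves identifiability under $f$ if $\mathcal E_f(\mathcal G')\subsetneq\mathcal E_f(\mathcal G^*)$.

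### 2.3 Related Work

IDA was extended to joint interventions by Nandy et al. (2017), and to background knowledge by Perković et al. (2017), Fang & He (2020) and Fang et al. (2022). The closest work is that of Guo & Perković (2021). Their algorithm lists the effect classes without repetition, in time $N\cdot\mathrm{poly}(n)$, and they separate any *two* classes by a distribution. Theorem 4.4 of Anonymous (2026) separates one class from all survivors of local knowledge. These results leave room for relations among many effects, which an algorithm could use to skip most of the list. We show that there are none.

Optimizing a regression coefficient over adjustment sets goes back to extreme bounds analysis (Leamer, 1983). A related sign problem for principal minors is coNP-complete (Coxson, 1994), and complete orientation under background knowledge is NP-hard with latent variables (arXiv:2612.24476). Such results concern worst-case instances. Our lower bounds hold on each graph, in the spirit of the theorem of Marx (2010) on constraint satisfaction.

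## 3 THE VALUES OF POSSIBLE CAUSAL EFFECTS

### 3.1 Routes and Signatures

We first give each effect class a short code.

**Definition 3.1 (Route and signature)** *A **route** of $X\in\mathbf X$ is a chordless path $\langle V_1,\dots,V_\ell=Y\rangle$, $\ell\ge1$, that avoids $\mathbf X$ and for which some DAG in $[\mathcal G^*]$ contains $X\to V_1\to\dots\to V_\ell$. The route is **open** in $\mathcal D$ if it contains no parent of $X$ in $\mathcal D$. The **signature** $s(\mathcal D)$ has one bit for each pair $(X,Z)$ with $X\in\mathbf X$ and $Z\notin\mathbf X$. This bit is 1 if some route of $X$ starting at $Z$ is open in $\mathcal D$.*

**Example 3.2** *Let $X,Z_1,\dots,Z_k$ form an undirected clique. Add $Z_i\to Y$ for every $i$, and $W\to Y$ for one further node $W$. The routes are $\langle Z_i,Y\rangle$, and the signature records which $Z_i$ are children of $X$. All $2^k$ choices occur.*

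**Theorem 3.3** *Two DAGs in $[\mathcal G^*]$ belong to the same effect class if and only if their signatures agree. From $s(\mathcal D)$ one can compute in polynomial time an MPDAG representing the class of $\mathcal D$. If $s(\mathcal D)=0$, then $\tau_{\mathcal D}(f)=0$ for every $f$.*

We call the class with signature 0, if there is one, the *null class*.

### 3.2 Realizing Arbitrary Effects

**Theorem 3.4** *Let $\mathcal G^*$, $\mathbf X$ and $Y$ be arbitrary. Let $\theta$ be a real function on bit strings of the length of a signature, with $\theta(0)=0$. Suppose that $\rho\le q+\theta\le1-\rho$ for some $q$ and some $\rho>0$.*

*(1) There is a strictly positive, faithful distribution $f$ on a finite state space, with binary treatments and $Y\in[0,1]$, such that*

$$\tau_{\mathcal D}(f)=\theta(s(\mathcal D))\quad\text{for every }\mathcal D\in[\mathcal G^*].\tag{2}$$

*(2) Fix rational $q$ and $\rho$, and let $\theta$ be given by a circuit with rational outputs. One can construct in polynomial time an exact sampler, with polynomial expected running time, for a strictly positive Markov distribution satisfying equation (2).*

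**Interpretation.** Each treatment sends noisy copies of itself along its routes. Under an intervention, a copy follows the assigned value exactly when its route is open. The outcome can therefore read the signature of the true DAG and respond to it in any way we choose. The noise is then cancelled exactly.

By rescaling $Y$, any real values can be assigned to the non-null classes. For a bounded outcome and one treatment, the range in the theorem is that of the no-assumption bounds of Manski (1990), and it is sharp.

**Corollary 3.5** *Let $|\mathbf X|=1$. A vector indexed by the effect classes is realized by a strictly positive, faithful, finite distribution with $Y\in[0,1]$ if and only if it vanishes on the null class and its entries, together with 0, have diameter less than 1.*

**Example 3.6** *In Example 3.2, prescribe the effect $0.9$ when $X$ has an odd number of children, and $0$ otherwise. Orienting any $k-1$ edges at $X$ eliminates all but two of the $2^k$ classes. The set of possible effects remains $\{0,0.9\}$. Thus "some distribution" in Theorem 4.4 of Anonymous (2026) cannot be replaced by "every faithful distribution".*

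## 4 THE COST OF EVALUATING BACKGROUND KNOWLEDGE

### 4.1 General Distributions

Fix $\mathcal G^*$, $\mathbf X$, $Y$ and valid knowledge $\mathcal B$, which need not be local. We consider two problems whose input is a distribution with $Y\in[0,1]$.

- **Bound:** compute $\max\mathcal E_f(\mathcal G^*)$ to within $0.4$.
- **Improve:** decide whether $\mathcal E_f(\mathcal G')\subsetneq\mathcal E_f(\mathcal G^*)$.

Enumeration solves both with $N$ evaluations of an effect. If $\mathcal B$ eliminates no class, the answer to Improve is always no.

**Theorem 4.1** *Let $N\ge2$, and suppose an algorithm accesses $f$ by requesting exact values $\tau_{\mathcal D}(f)$. On every MPDAG, solving Bound with probability $2/3$ takes $\Omega(N)$ requests, even for faithful $f$. The same holds for Improve whenever $\mathcal B$ eliminates a class.*

An algorithm might instead inspect a description of $f$. A *presentation* of $f$ consists of an exact sampler and a circuit computing $\mathcal D\mapsto\tau_{\mathcal D}(f)$. Its size includes the sampler's expected running time.

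We measure computation by circuit size, which allows unlimited preprocessing of the graph. Accordingly, we use the exponential time hypotheses (Impagliazzo & Paturi, 2001; Impagliazzo et al., 2001) in the following non-uniform forms.

- **SETH:** For every $\varepsilon>0$ there is $k$ such that, for all large $m$, $k$-SAT on $m$ variables needs circuits of size $2^{(1-\varepsilon)m}$.
- **ETH:** There is $\delta\in(0,1)$ such that, for all large $t$, Independent Set on $t$ vertices needs circuits of size $2^{\delta t}$.

**Theorem 4.2** *Assume SETH. For every $\varepsilon>0$ there is $c$ such that, for **every** $\mathcal G^*$, $\mathbf X$ and $Y$, a circuit solving Bound on presentations of size at most $n^c$ has size at least $N^{1-\varepsilon}/n^c$. The same holds for Improve whenever $\mathcal B$ eliminates a class.*

Hence the enumeration of Guo & Perković (2021) has the optimal exponent on each graph. Sparsity, small treewidth and background knowledge can lower the worst-case cost only by lowering $N$.

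### 4.2 Linear Gaussian Models

The variables in Theorem 3.4 may have many states. IDA is usually applied to scalar Gaussian variables, and a covariance matrix has too few parameters to prescribe $N$ values freely. A lower bound still holds on every graph.

**Theorem 4.3** *Assume ETH. There are $\gamma,c>0$ such that, for **every** $\mathcal G^*$, single treatment $X$ and outcome $Y$, each task below needs circuits of size at least $N^\gamma/n^c$. The input is the rational covariance matrix of a Markov Gaussian $f$, with at most $n^c$ bits and eigenvalues in $[n^{-c},n^c]$.*

*(1) Distinguish $\max\mathcal E_f(\mathcal G^*)\le0$ from $\max\mathcal E_f(\mathcal G^*)\ge n^{-c}$.*

*(2) Given also valid knowledge about edges at $X$, decide whether it lowers the largest possible effect.*

*Without any hypothesis, task (1) is NP-hard on the CPDAGs of Example 3.2.*

The gap and the eigenvalues are polynomially bounded, so the difficulty in (1) does not come from numerical precision. The restriction to one treatment is necessary.

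**Example 4.4** *Take $k\ge2$ disjoint edges $X_i-Z_i$ and add $Z_i\to Y$ for each $i$. Then $N=2^k$, and Theorem 4.2 applies. In a linear model, however, the joint effect is a sum of $k$ terms that can be maximized separately.*

## 5 CONCLUSION

An MPDAG determines which DAGs share a causal effect and which have none. Beyond that, it does not constrain the values of the effects. Graphical criteria can therefore certify that knowledge is useless, but confirming that it helps under a given distribution is, in the worst case, as costly as enumeration on every graph.

Several questions remain. We have not determined the best exponent in Theorem 4.3, or which graphs admit shortcuts for joint interventions in linear models. Our general construction uses large state spaces, and the case in which all variables are binary is open.

## REFERENCES

S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.

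Anonymous. The role of local background knowledge in maximally oriented partially directed acyclic graphs. Submitted to ICLR 2027, 2026.

arXiv:2612.24476. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. 2026.

G. E. Coxson. The P-matrix problem is co-NP-complete. *Mathematical Programming*, 1994.

Z. Fang and Y. He. IDA with background knowledge. *UAI*, 2020.

Z. Fang, R. Zhao, Y. Liu, and Y. He. On the representation of pairwise causal background knowledge and its applications in causal inference. arXiv:2207.05067, 2022.

G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 1950.

F. R. Guo and E. Perković. Minimal enumeration of all possible total effects in a Markov equivalence class. *AISTATS*, 2021.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *JCSS*, 2001.

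R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

E. E. Leamer. Let's take the con out of econometrics. *American Economic Review*, 1983.

M. H. Maathuis, M. Kalisch, and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 2009.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995a.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995b.

P. Nandy, M. H. Maathuis, and T. S. Richardson. Estimating the effect of joint interventions from observational data in sparse high-dimensional settings. *Annals of Statistics*, 2017.

E. Perković. Identifying causal effects in maximally oriented partially directed acyclic graphs. *UAI*, 2020.

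E. Perković, M. Kalisch, and M. H. Maathuis. Interpreting and using CPDAGs with background knowledge. *UAI*, 2017.

D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 1973.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

## A APPENDIX

### A.1 Proof of Theorem 3.3

*Proof.* We use the shortest-path branching rule of Guo & Perković (2021). Let $\mathcal H$ be an MPDAG refining $\mathcal G^*$ in which the condition of (F3) fails. Take a shortest proper b-possibly causal path $\langle X,V_1,\dots,V_\ell=Y\rangle$ in $\mathcal H$ that starts with an undirected edge. By minimality, $p=\langle V_1,\dots,V_\ell\rangle$ is chordless, and no $V_j$ with $j\ge2$ is a sibling of $X$ in $\mathcal H$. No $V_j$ is a parent of $X$ in $\mathcal H$.

The path $p$ is a route. For $\ell=1$ this follows from (F1). For $\ell\ge2$, the graph $\mathcal H$ contains neither $V_2\to X$ nor $V_2\to V_1$, so (F2) applied at $V_1$ gives a DAG with $X\to V_1\to V_2$. Each triple on $p$ is unshielded. None is a collider, since a v-structure would appear in $\mathcal H$ as a backward edge. Hence all of $p$ is directed forward in that DAG.

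It follows that, for every $\mathcal D\in[\mathcal H]$, the signature bit of $(X,V_1)$ equals 1 exactly when $X\to V_1$. In that case $p$ is open, and otherwise no route starting at $V_1$ is open.

Given a signature, start from $\mathcal G^*$ and repeatedly orient the edge found above as its bit dictates. This retains every DAG with that signature and ends at an MPDAG satisfying (F3). Thus equal signatures give the same class. Each step takes polynomial time (Guo & Perković, 2021, Section 3.2), and there are at most $n^2$ steps.

If $\mathcal D$ has a directed path from $\mathbf X$ to $Y$, a shortest one yields an open route. So $s(\mathcal D)=0$ implies $\tau_{\mathcal D}(f)=0$.

Finally, Theorem 3.4, whose proof uses only what has been shown so far, gives different effects to any two different signatures. The MPDAG computed above therefore represents exactly one class. ■

### A.2 Proof of Theorem 3.4

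There may be exponentially many routes, so we first select a short list.

**Lemma A.1** *One can compute in polynomial time a list $\mathcal R$ of routes such that, for every $\mathcal D\in[\mathcal G^*]$, the bit of $(X,Z)$ equals 1 if and only if a listed route of $X$ starting at $Z$ is open in $\mathcal D$.*

*Proof.* We can search in polynomial time for a route of $X$ that starts at $Z$ and stays in a given node set disjoint from $\mathbf X$. If $Z=Y$, test the validity of $X\to Y$. Otherwise, for each possible second node $V_2$, take a DAG containing $X\to Z\to V_2$, if one exists. Find a shortest directed path in it from $Z$ to $Y$ within the set. Such a path is chordless, so it is a route. Conversely, any route beginning with $Z,V_2$ is directed in that DAG, because its triples are unshielded non-colliders.

For each pair $(X,Z)$, each maximal clique $K$ of $sib(X,\mathcal G^*)$, and each $A\subseteq K$ with $|A|\le2$, list one route from $Z$ that avoids $K\setminus A$, if there is one.

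Suppose a route $p$ from $Z$ is open in $\mathcal D$. By (F2), the siblings of $X$ that become parents in $\mathcal D$ lie in some $K$. Since $p$ is chordless, $A=p\cap K$ has at most two nodes, and none is a parent of $X$. The route listed for $(K,A)$ therefore contains no parent in $K$. No route contains a node of $pa(X,\mathcal G^*)$, by acyclicity. So the listed route is open. ■

Fix $0<\eta<1/2$. Let the treatments be independent Bernoulli$(\eta)$ variables. For each listed route $e=\langle V_1,\dots,V_\ell\rangle$ of $X$, set $B_{e,0}=X$, and obtain $B_{e,j}$ by flipping $B_{e,j-1}$ independently with probability $\eta$. Store $B_{e,j}$ at $V_j$. The state of a node outside $\mathbf X$ is the tuple of bits stored there. In particular, $Y$ stores one bit $U_e$ from each route. This distribution is strictly positive.

Let $\omega$ consist of independent Bernoulli$(\eta)$ variables $X'$, one per treatment, and independent bits $\xi_e$, each distributed as the parity of the flips along $e$. For $b\in\{0,1\}^{\mathcal R}$, $t\in\{0,1\}$ and a route $e$ of $X$, put

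$$U^t_e(b,\omega)=\begin{cases}t\oplus\xi_e,&b_e=1,\\ X'\oplus\xi_e,&b_e=0.\end{cases}$$

**Lemma A.2** *This distribution is Markov with respect to $[\mathcal G^*]$. If $b$ records which listed routes are open in $\mathcal D$, then under $do(\mathbf X=t\mathbf 1)$ in $\mathcal D$, the vector $U$ has the law of $U^t(b,\omega)$.*

*Proof.* Call $X$ together with the bits of its routes the *block* of $X$. By (F2), there is a DAG $\mathcal D_X$ in which all siblings of $X$ are children.

Consider $X$ and the bits of one route, with all other nodes constant. Their law factorizes along a DAG in which the route is directed, and hence along the Markov equivalent DAG $\mathcal D_X$. No route node is a parent of $X$ in $\mathcal D_X$, so the factor at $X$ is its marginal. The routes are independent given $X$. Multiplying their remaining factors node by node shows that the whole block factorizes along $\mathcal D_X$, and hence along every DAG of the class. The blocks are independent, so their product does too.

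By this independence, (1) splits over blocks. In the block of $X$, let $W$ denote the bits stored at parents of $X$ in $\mathcal D$, and let $R$ denote the other route bits. Their interventional law is

$$f(x,w,r)/f(x\mid w)=f(w)\,f(r\mid x,w).$$

Thus $W$ has its observational law, which we may generate from an independent copy $X'$. Given $x$ and $w$, the routes are independent. An open route has no bit in $W$, so it runs as a Markov chain from $x$. On any other route, $U_e$ is obtained by continuing the chain from its last bit in $W$. Those routes jointly end as if they had started from $X'$. ■

*Proof of Theorem 3.4.* By Lemma A.1, the signature is obtained from $b$ by taking ORs of coordinates. Let $F(b)$ be the value of $\theta$ on these ORs, for every $b\in\{0,1\}^{\mathcal R}$. Then $F(0)=0$ and $\|F\|_\infty\le1$. Take $\eta=\rho/(9n(1+|\mathcal R|))$. The probability $\pi=\Pr(\omega\ne0)$ satisfies $\eta\le\pi\le\rho/9$.

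*Cancelling the noise.* On functions $Q:\{0,1\}^{\mathcal R}\to\mathbb R$ with $Q(0)=0$, define

$$(TQ)(b)=Q(b)-\mathbb E\big[Q(U^1(b,\omega))-Q(U^0(b,\omega))\big].$$

Since $U^1(0,\omega)=U^0(0,\omega)$, we have $(TQ)(0)=0$. Since $U^1(b,0)=b$ and $U^0(b,0)=0$,

$$(TQ)(b)=\pi\,\mathbb E\big[Q(b)-Q(U^1)+Q(U^0)\ \big|\ \omega\ne0\big].\tag{3}$$

So $T$ has norm at most $3\pi<1$. The function $Q=\sum_{j\ge0}T^jF$ satisfies

$$\mathbb E\big[Q(U^1(b,\omega))-Q(U^0(b,\omega))\big]=F(b),\qquad \|Q-F\|_\infty\le\frac{3\pi}{1-3\pi}\le\frac\rho2.\tag{4}$$

*The outcome.* Let $\langle u\rangle\in(0,1)$ have the binary digits $u$ followed by a 1. Store a further bit $C$ at $Y$, depending only on $U$, with

$$\Pr(C=1\mid U=u)=\frac{q+Q(u)-(\rho/4)\langle u\rangle}{1-\rho/4}\in(0,1).\tag{5}$$

This preserves the Markov property and the interventional law of $U$. Give the state $(C,U)$ the numerical value $Y=(1-\rho/4)C+(\rho/4)\langle U\rangle$. Distinct states receive distinct values in $(0,1)$, and $\mathbb E[Y\mid U]=q+Q(U)$. Lemma A.2 and (4) now give equation (2).

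*Sampling.* Only (5) needs attention. We use the von Neumann–Ulam method (Forsythe & Leibler, 1950). By (3), $(TF)(b)=3\pi\,\mathbb E[\sigma F(b')]$, where we draw $\omega\neq0$ and choose one of the three signed terms uniformly. Rejection sampling draws $\omega\ne0$ in at most $1/\eta$ expected trials.

Draw $J\ge1$ with $\Pr(J=j)=(1-3\pi)(3\pi)^{j-1}$, and take $J$ such steps from $u$, ending at $b_J$. Then

$$\hat Q=F(u)+\frac{3\pi}{1-3\pi}\,\sigma_1\cdots\sigma_J\,F(b_J)$$

has mean $Q(u)$ and is within $\rho/2$ of $F(u)$. Using $\hat Q$ in (5) samples $C$ exactly. This proves part (2).

*Faithfulness.* Give every constant node an independent fair bit. Faithful distributions are dense among the Markov distributions on this state space (Meek, 1995b).

Consider the linear map from the numerical values of the states of $Y$ to the effects of the non-null signatures. It is surjective at our distribution, because the equation in (4) is solvable for every $F$ with $F(0)=0$. It also depends continuously on the distribution, so it has a bounded right inverse nearby. After moving to a sufficiently close faithful distribution, a small change in the numerical values therefore restores equation (2). The values remain distinct and in $(0,1)$, so faithfulness is unaffected. This proves part (1). ■

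### A.3 Proof of Corollary 3.5

*Proof.* For sufficiency, extend the vector by zero to unused signatures and apply Theorem 3.4.

For necessity, the claim is trivial if $Y$ is constant. Otherwise, (1) and strict positivity give, for $t=0,1$,

$$\mathbb E[Y\mathbb 1\{X=t\}]<\mathbb E_{\mathcal D}[Y\mid do(X=t)]<1-\mathbb E[(1-Y)\mathbb 1\{X=t\}].$$

Put $q=\mathbb E[(1-Y)X+Y(1-X)]$. Then 0 and all possible effects lie in $(-q,1-q)$. The null class has effect zero by Theorem 3.3. ■

### A.4 Proofs of Theorems 4.1 and 4.2

**Lemma A.3** *Let $N\ge2$. Consider Bound, or Improve with knowledge that eliminates a class. There is a set $\mathcal A$ of at least $(N-1)/2$ signatures with the following property. For every Boolean function $\varphi$ on signatures, there is $\theta$ with values in $\{0,0.9\}$ and $\theta(0)=0$ such that, under equation (2), the answer reveals whether $\varphi$ equals 1 somewhere on $\mathcal A$. Each value of $\theta$ is computable in polynomial time with one call to $\varphi$.*

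*Proof.* For Bound, let $\mathcal A$ be the non-null classes and put $\theta=0.9\varphi$ on them.

For Improve, let $\mathcal A$ be the larger of two sets: the non-null eliminated classes and the non-null survivors. There are three cases.

1. $\mathcal A$ consists of eliminated classes. Put $\theta=0.9\varphi$ on $\mathcal A$ and $\theta=0$ elsewhere. The set of effects shrinks exactly when $\varphi$ equals 1 somewhere on $\mathcal A$.
2. $\mathcal A$ consists of survivors, and the null class is eliminated. Put $\theta=0.9(1-\varphi)$ on $\mathcal A$ and $\theta=0$ elsewhere. The set shrinks exactly when $\varphi$ vanishes on $\mathcal A$.
3. $\mathcal A$ consists of survivors, and no null class is eliminated. Put $\theta=0.9\varphi$ on $\mathcal A$ and $\theta=0.9$ on the eliminated classes. Again the set shrinks exactly when $\varphi$ vanishes on $\mathcal A$.

Survival is computable from a signature by Theorem 3.3 and (F1). Set $\theta(0)=0$. On other strings that are not signatures, either value may be used. ■

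*Proof of Theorem 4.1.* Apply Theorem 3.4(1) with $q=\rho=0.05$. Every $\varphi$ in Lemma A.3 then corresponds to a faithful distribution, and each request reveals at most one value of $\varphi$. The algorithm therefore computes the OR of $|\mathcal A|$ bits, which takes $\Omega(|\mathcal A|)$ randomized queries. ■

*Proof of Theorem 4.2.* We use affine hashing, as in Valiant & Vazirani (1986). Let $m=\lfloor\log|\mathcal A|\rfloor$, and let $h$ be a uniformly random affine map over $\mathbb F_2$ from signatures to $\{0,1\}^m$.

Fix $z\in\{0,1\}^m$. By pairwise independence, the number of its preimages in $\mathcal A$ has mean $\mu\ge1$ and variance at most $\mu$. It is therefore positive with probability at least $\mu/(\mu+1)\ge1/2$. By a union bound, some $m+1$ maps $h_0,\dots,h_m$ satisfy $\bigcup_jh_j(\mathcal A)=\{0,1\}^m$. Fix them.

A $k$-CNF formula $\psi$ on $m$ variables is satisfiable exactly when some $\psi\circ h_j$ equals 1 on an element of $\mathcal A$. Lemma A.3 and Theorem 3.4(2) turn each $\psi\circ h_j$ into a presentation. Since $m\le n^2$, this takes time polynomial in $n$ for fixed $k$.

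A circuit of size $S$ for our problem thus gives a circuit of size $(m+1)(S+\mathrm{poly}(n))$ for $k$-SAT. Choose $k$ from SETH and use $2^m\ge N/8$. This proves the bound for a sufficiently large $c$. Small $m$ causes no difficulty, since the bound is trivial when $N^{1-\varepsilon}\le n^c$. ■

### A.5 Proof of Theorem 4.3

An *ideal* of a poset $P$ is a downward closed subset $I$. We write $x_v=\mathbb 1\{v\in I\}$. We need three lemmas.

**Lemma A.4** *If $N>n$, there is a poset $P$ of siblings of $X$ with at least $(N-n)/n^2$ ideals, and a sibling $O\notin P$, with the following property. Every nondegenerate Gaussian law on $P\cup\{X,O\}$ extends to a Markov Gaussian $f$ with*

$$\mathcal E_f(\mathcal G^*)\cup\{0\}=\{\beta(I):I\text{ an ideal of }P\}\cup\{0\},$$

*where $\beta(I)$ is the coefficient of $X$ in the regression of $O$ on $X$ and $I$.*

*Proof.* Choose one DAG from each class. Let $\mathbf S$ be the siblings of $X$ that are its parents in that DAG, and choose a maximal clique $K\supseteq\mathbf S$ of siblings.

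If no open route meets $K$, the open routes are exactly those avoiding $K$. By Theorem 3.3, this accounts for at most one class per $K$. Otherwise, let $O$ be the last node in $K$ of an open route. Then $O\notin\mathbf S$. By (F4), some pair $(K,O)$ occurs for at least $(N-n)/n^2$ classes, and their sets $\mathbf S$ are distinct. Fix this pair and the tail $\langle O=O_0,\dots,O_r=Y\rangle$ of one such route. The tail avoids $K\setminus\{O\}$, $X$ and $pa(X,\mathcal G^*)$.

Let $P$ be the union of all possible sets $\mathbf S\subseteq K\setminus\{O\}$, ordered by the directed edges of $\mathcal G^*$. This relation is transitive because $K$ is a clique. By (F2), the possible sets within $K\setminus\{O\}$ are exactly the ideals of $P$, and every possible parent set meets $P$ in an ideal.

Extend the given law by $O_{j+1}=O_j+\epsilon_j$, with independent standard normal errors. Make all remaining nodes independent standard normals. Since $P\cup\{X,O\}$ is a clique, this law factorizes along a DAG in which the tail is directed.

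The effect in $\mathcal D$ is zero if $Y$ is a parent of $X$. Otherwise it is the coefficient of $X$ in the regression of $Y$ on $X$ and its parents. If a parent lies on the tail, the last such parent screens off $Y$, and the effect is zero. If none does, the effect is $\beta(pa(X,\mathcal D)\cap P)$. ■

**Lemma A.5** *Let $P=L\cup R$ be a partition, with $|P|\le n$, and let*

$$\Phi(I)=\phi_0+\sum_{v\in P}\phi_vx_v+\sum_{u\in L,\,v\in R}\phi_{uv}x_ux_v.$$

*Suppose $\phi_0\in\mathbb Z+\frac12$, the other coefficients are integers, and all are polynomially bounded in $n$. One can construct in polynomial time a covariance matrix on $P\cup\{X,O\}$ for which every $\beta(I)$ has the sign of $\Phi(I)$ and magnitude at least $n^{-O(1)}$. The matrix and its inverse have polynomially bounded norms.*

*Proof.* Let $A$ be symmetric, with $A_{uv}=\phi_{uv}$ across the partition and zero elsewhere. For a small $\zeta>0$, define

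$$(a_u,b_u)=(1,\zeta\phi_u)\quad(u\in L),\qquad (a_v,b_v)=(\zeta\phi_v,1)\quad(v\in R).$$

Set

$$\mathrm{Var}(P)=\mathrm{Id}-\zeta A,\quad \mathrm{Cov}(P,X)=a,\quad \mathrm{Cov}(P,O)=-b,$$

$$\mathrm{Cov}(X,O)=\zeta\phi_0,\quad \mathrm{Var}(X)=\mathrm{Var}(O)=10n.$$

For a sufficiently small inverse polynomial $\zeta$, we have $\|\zeta A\|\le1/2$, $|\zeta\phi_0|\le1$ and $\|a\|^2,\|b\|^2\le n$. The Schur complement on $\{X,O\}$ then has eigenvalues at least $5n$. This gives positive definiteness and the norm bounds.

Expanding the inverse gives, uniformly in $I$,

$$\mathrm{Cov}(X,O\mid I)=\zeta\phi_0+a_I^\top(\mathrm{Id}-\zeta A_{II})^{-1}b_I=\zeta\Phi(I)+O(\zeta^2\mathrm{poly}(n)).$$

Choose $\zeta$ so that the error is at most $\zeta/4$. Since $|\Phi(I)|\ge1/2$ and $0<\mathrm{Var}(X\mid I)\le10n$, the claim follows. ■

A poset can have many ideals without having a large antichain. The next lemma nevertheless extracts a constant fraction of their information through affine functions. It hashes each chain separately, as in the random binning of Slepian & Wolf (1973).

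**Lemma A.6** *For every $\varepsilon\in(0,1/6]$ there is $\lambda\ge2$ with the following property. Let $P$ have at most $n$ elements and $2^H$ ideals, with $H\ge6\lambda\log(n+1)$. Then there are an integer $m\in[H/\lambda,n]$, a partition $P=L\cup R$, and at most $(m+1)\lceil2^{\varepsilon m}\rceil$ maps from ideals to $\{0,1\}^m$ such that:*

*(1) their images cover $\{0,1\}^m$;*

*(2) each coordinate is assigned to $L$ or $R$, and in every map it is an affine function, with coefficients in $\{-1,0,1\}$, of the indicators on that side;*

*(3) each side has at least $m/3$ coordinates.*

*Proof.* Let $w$ be the largest size of an antichain. If $w\ge H/\lambda$, take $m=w$ and the single map giving the indicators of that antichain. Every subset of an antichain is its intersection with an ideal. Split the antichain evenly between $L$ and $R$, and assign the other elements arbitrarily.

Now suppose $w<H/\lambda$. By Dilworth's theorem, $P$ splits into $w$ chains. An ideal is determined by the vector $p=(p_1,\dots,p_w)$ of the sizes of its intersections with them. Let $\mu$ be the uniform law on these vectors, and define

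$$d_i(p)=\lfloor-\log\mu(p_i\mid p_1,\dots,p_{i-1})\rfloor .$$

Then $H-w\le\sum_id_i(p)\le H$. So the vector $d(p)$ takes at most $M=\binom{\lfloor H\rfloor+w}{w}$ values. Fix a value $d$ whose level set $\mathcal F$ has mass at least $1/M$, and put $m=\sum_id_i\ge H/2$. For $\lambda$ large enough in terms of $\varepsilon$,

$$2^wM\le\big(2e(1+H/w)\big)^w\le2^{\varepsilon H/2}\le2^{\varepsilon m}.\tag{6}$$

For every set $T$ of chains and all prescribed values $a_T$,

$$\mu(p\in\mathcal F,\ p_T=a_T)\le2^{-\sum_{i\in T}d_i}.\tag{7}$$

To see this, reveal the coordinates in order. At each $i\in T$, the event requires one specified value, and requires its conditional probability to be at most $2^{-d_i}$.

Map the position on chain $i$ to $\{0,1\}^{d_i}$ by a uniformly random function, independently across chains. Let $h(p)$ be the concatenation. Fix $z\in\{0,1\}^m$ and put $W=\mu\{p\in\mathcal F:h(p)=z\}$. Then $\mathbb EW=2^{-m}\mu(\mathcal F)$.

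Two vectors that agree exactly on $T$ both map to $z$ with probability $2^{-2m+\sum_{i\in T}d_i}$. Summing over $T$ and using (7) gives

$$\mathbb EW^2\le2^{-2m}\,2^w\mu(\mathcal F).$$

Hence, by (6),

$$\Pr(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac1{2^wM}\ge2^{-\varepsilon m}.$$

With $(m+1)\lceil2^{\varepsilon m}\rceil$ independent maps, each $z$ is missed with probability at most $e^{-(m+1)}$. A union bound proves (1).

For a chain $v_1<v_2<\cdots$, any Boolean function $g$ of the position equals $g(0)+\sum_j(g(j)-g(j-1))x_{v_j}$. This proves (2), provided whole chains are assigned to sides.

Finally, (7) gives $1/M\le(n+1)2^{-d_i}$, so $d_i\le\log(n+1)+\varepsilon m\le m/3$. Add chains to $L$ until it has at least $m/3$ coordinates, and put the rest in $R$. This proves (3). ■

*Proof of Theorem 4.3.* Let $\delta$ be the constant in ETH, set $\varepsilon=\delta/6$, and take $\lambda$ from Lemma A.6. By enlarging $c$, we may assume that $N$ exceeds any fixed power of $n$. Lemma A.4 then gives a poset to which Lemma A.6 applies, with $H\ge\log N-O(\log n)$.

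Let $\Gamma$ be a graph on $t=\lfloor m/3\rfloor$ vertices, and let $k\le t$. For each map in Lemma A.6, take fixed coordinates $y_1,\dots,y_t$ from $L$ and $z_1,\dots,z_t$ from $R$. Define

$$\Phi=\sum_jy_j-\sum_{jl\in\Gamma,\ j<l}y_jz_l-t\sum_j(y_j+z_j-2y_jz_j)-k+\tfrac12 .$$

Replacing a value $z_l\ne y_l$ by $y_l$ gains $t$ in the third term and loses at most $t-1$ in the second. So the maximum over Boolean $y,z$ is attained at $z=y$. There the first two terms count the chosen vertices minus the edges among them. The maximum of this count is the independence number of $\Gamma$.

Since the maps cover the cube, $\Gamma$ has an independent set of size $k$ exactly when, for some map, $\Phi$ is positive on some ideal. As a function of the ideal, $\Phi$ has the form required by Lemma A.5. That lemma and Lemma A.4 turn it into an instance of task (1). Appending the tail changes the norm bounds by only polynomial factors.

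A circuit of size $S$ for task (1) therefore satisfies

$$(m+1)\lceil2^{\delta m/6}\rceil\,\big(S+\mathrm{poly}(n)\big)\ge2^{\delta\lfloor m/3\rfloor}.$$

As $m\ge H/\lambda$, the bound follows with $\gamma=\delta/(6\lambda)$.

A circuit for task (2) solves task (1) with at most $n$ calls. Process the siblings $Z$ in turn. Add $X\to Z$ if the accumulated knowledge stays valid and does not lower the maximum, and add $Z\to X$ otherwise. A maximizing DAG always survives. At the end its parent set is known, and one regression gives the maximum.

For NP-hardness, use Example 3.2 with $2t+1$ siblings. Take one as $O$, with tail $\langle O,Y\rangle$. The others form an antichain, whose indicators serve directly as $y$ and $z$. The reduction above is then deterministic and runs in polynomial time. ■
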